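\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{published}{Published statement}

\newcommand{\hPi}{\widehat{\Pi}}
\newcommand{\hSigma}{\widehat{\Sigma}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\hu}{\widehat{\mathbf{u}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{The Oracle Property of Sparse PCA from a Single Certificate}
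\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Gu, Wang and Liu that a semidefinite relaxation of sparse PCA, regularized by a nonconvex penalty and a ridge term, returns the oracle estimator. We show that the theorem is false as printed, so it cannot be proved without changes. The ridge parameter must not exceed the eigengap, the penalty level must account for correlation between relevant and irrelevant variables, and the magnitude condition must account for the confidence level. We give a Gaussian counterexample for each point, and a short proof of the corrected theorem. All the conclusions are retained: equality with the oracle, exact support recovery and exact rank $k$, with neither a spiked covariance model nor the limited correlation condition. The proof writes down one matrix and checks two of its properties.
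\end{abstract}

\section{Introduction}

Sparse Principal Component Analysis (PCA) estimates the projector $\Pi^*$ onto the top $k$ eigenvectors of a $p\times p$ covariance matrix $\Sigma$ from $n$ observations, assuming that these eigenvectors involve only $s$ coordinates. A statistician who knew those coordinates would discard the others and run ordinary PCA. An estimator has the \emph{oracle property} if, with high probability, it gives the same answer without this knowledge.

Semidefinite programming was brought to the problem in \cite{daspremont} for $k=1$ and in \cite{vu} for general $k$, in both cases with an $\ell_1$ penalty. Support recovery was studied by Amini and Wainwright \cite{amini} in a spiked model, and by Lei and Vu \cite{lei} under a limited correlation condition (LCC). Gu, Wang and Liu \cite{gu} replaced the $\ell_1$ penalty by a nonconvex one and restored convexity with a ridge term $\frac{\tau}{2}\|\Pi\|_F^2$. Their main theorem asserts the oracle property under a lower bound on the entries of $\Pi^*$, without LCC. We know of no other proof of it, and of no earlier correction.

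In this paper, we correct that theorem and give it a short proof. Let $J$ be the coordinate projector onto the true support, $W=\hSigma-\Sigma$ the error of the sample covariance matrix, and $P$ the projector computed by PCA on the true support. The proof consists in showing that
\begin{align}\label{eq:M}
M=\Sigma+JWJ-(I-J)\Sigma P-P\Sigma(I-J)
\end{align}
is entrywise close to $\hSigma$, and has $P$ as its leading projector with an eigengap of at least $\tau$. Then $P$ solves the penalized problem and the oracle problem at once, and its rank and support are known from the start. By comparison, the argument of \cite{gu} starts from the implicitly defined oracle minimizer. It bounds its error through a curvature lemma, proves strong convexity of a surrogate loss, combines two variational inequalities with four convexity inequalities, and treats the rank separately. We need none of these steps, and we quote no result of \cite{gu}. Our outside tools are the inequalities of Weyl and Bernstein and a net of the sphere.

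Our method is a primal--dual witness argument \cite{wainwright,amini}, and the closest precedent is \cite{lei}. Using the dual variable to cancel the noise off the support is standard; see for example \cite{wang}. Lei and Vu also adjust the off-diagonal block to make the candidate subspace invariant, and they observe that a ridge term below the eigengap does not move the solution \cite[Lemma 1]{lei}. The expansion of $P$ that we use is classical \cite{kato}, and is applied to sample covariance matrices in \cite{koltchinskii}. Related entrywise bounds for sparse PCA appear in \cite{agterberg}. What we add is the particular choice \eqref{eq:M}, its verification without LCC, and the counterexamples.

Section~\ref{sec:estimator} recalls the estimator. Section~\ref{sec:theory} states the corrected theorem and shows that the corrections are needed. Section~\ref{sec:conclusion} concludes, and the appendices contain all proofs.

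{\bf Notation.} We write $\la A,B\ra=\tr(A^\top B)$. The spectral, Frobenius and nuclear norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$. The standard basis of $\RR^p$ is $\eb_1,\ldots,\eb_p$. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Real parts of matrices are taken entrywise.

\section{The Estimator}\label{sec:estimator}

This section fixes the model and the optimization problem, both taken from \cite{gu}.

\subsection{Problem Definition}

Let $\Sigma$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_p\ge0$. Fix $1\le k<p$, assume that $\delta=\lambda_k-\lambda_{k+1}>0$, and let $\Pi^*$ be the projector onto the top $k$ eigenvectors. Put
\[
S=\supp(\diag(\Pi^*)),\qquad s=|S|,\qquad T=S\times S.
\]
Let $J$ be the coordinate projector onto $S$, and write $A_T=JAJ$. We measure the signal magnitude, and the correlation across the support, by
\[
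m=\min_{(i,j)\in T}|\Pi^*_{ij}|,\qquad \rho=\frac1\delta\max_{i\notin S}\|J\Sigma\eb_i\|_2,
\]
with $\rho=0$ if $s=p$. Each row of a projector has norm at most one, so
\begin{align}\label{eq:m}
m\le 1/\sqrt{s}.
\end{align}

We observe i.i.d.\ centered vectors $\xb_1,\ldots,\xb_n$ with covariance $\Sigma$, and set $\hSigma=n^{-1}\sum_l\xb_l\xb_l^\top$ and $W=\hSigma-\Sigma$. We assume that $\|\vb^\top\xb_1\|_{\psi_2}\le K\sqrt{\lambda_1}$ for all unit vectors $\vb$. Gaussian data satisfy this with $K=2$. A sub-Gaussian assumption is implicit in the concentration bounds quoted in \cite{gu}.

\subsection{Convex Sparse PCA Estimator}

Let $\cF^k=\{\Pi:0\preceq\Pi\preceq I,\ \tr\Pi=k\}$ be the Fantope, and let $\cL(\Pi)=-\la\hSigma,\Pi\ra+\frac\tau2\|\Pi\|_F^2$. The estimator and its oracle counterpart are
\begin{align}\label{eq:estimators}
\hPi=\argmin_{\Pi\in\cF^k}\Big\{\cL(\Pi)+\sum_{i,j}p_\lambda(\Pi_{ij})\Big\},
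\qquad
\hPi_O=\argmin_{\Pi\in\cF^k,\ \supp(\diag(\Pi))\subseteq S}\cL(\Pi).
\end{align}
Here $p_\lambda(x)=\lambda|x|+q_\lambda(x)$ with $q_\lambda$ differentiable, and for some $\nu>0$ and $\zeta_-\ge0$:
\begin{enumerate}
\item[(a)] $p'_\lambda(x)=0$ whenever $|x|\ge\nu$;
\item[(b)] $q'_\lambda(x')-q'_\lambda(x)\ge-\zeta_-(x'-x)$ whenever $x'\ge x$;
\item[(c)] $q'_\lambda(0)=0$.
\end{enumerate}
Condition (c) holds for every even penalty. It is a standing assumption of \cite{gu}, used in the proof of their theorem although not repeated in its statement. A basic example is MCP \cite{zhang}, given by $p_\lambda(x)=\int_0^{|x|}(\lambda-y/b)_+\,dy$, for which $\nu=b\lambda$ and $\zeta_-=1/b$.

\section{Statistical Properties of the Estimator}\label{sec:theory}

We first record the claim under discussion, in our notation.

\begin{published}[{\cite[Theorem 1]{gu}}]
For a universal constant $C$, suppose that
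\[
\tau>\zeta_-,\qquad \lambda=C\lambda_1\sqrt{\frac{\log p}{n}},\qquad m\ge\nu+\frac{C\lambda_1}{\delta}\sqrt{\frac{ks}{n}}.
\]
Then, with probability at least $1-n^{-2}$, we have $\hPi=\hPi_O$, $\supp(\diag(\hPi))=S$ and $\rank(\hPi)=k$.
\end{published}

\subsection{Oracle Property and Convergence Rate}

Our main result has the same conclusions under corrected hypotheses.

\begin{theorem}[Support Recovery]\label{thm:main}
There is a constant $C$, depending only on $K$, with the following property. Let the penalty satisfy (a)--(c), let $0<t\le\log p$, and suppose that
\begin{align}\label{eq:hyp}
\zeta_-<\tau<\delta,\qquad
\lambda\ge C(1+\rho)\lambda_1\sqrt{\frac{\log p}{n}},\qquad
m\ge\nu+\frac{C\lambda_1}{\delta-\tau}\sqrt{\frac{s+t}{n}}.
\end{align}
Then, with probability at least $1-e^{-2t}$, both $\hPi$ and $\hPi_O$ equal the projector onto the top $k$ eigenvectors of $\hSigma_T$. On the same event, $\supp(\diag(\hPi))=S$ and $\rank(\hPi)=k$.
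\end{theorem}

In the high-dimensional setting $p\ge n$, the choice $t=\log n$ gives probability $1-n^{-2}$. If also $\tau\le\delta/2$, $\rho\le1$ and $ks\ge\log n$, we obtain the published statement exactly, with constant $3C$. These side conditions hold in both experiments of \cite{gu}. If instead $ks<\log n$, the choice $t=ks$ shows that the published magnitude condition still gives probability $1-e^{-2ks}$.

Theorem~\ref{thm:main} allows any value of $\rho$, whereas LCC requires $\rho<1/(8s)$. Moreover $\rho\le\lambda_{k+1}/\delta$, because $\Pi^*\eb_i=0$ for $i\notin S$. So $\rho\le1$ whenever $\lambda_k\ge2\lambda_{k+1}$, however the variables are correlated.

The oracle rate of convergence comes from the same proof.

\begin{theorem}\label{thm:rate}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-e^{-2t}$,
\[
\|\hPi-\Pi^*\|_F\le\frac{C\lambda_1}{\delta}\sqrt{\frac{k(s+t)}{n}}.
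\]
\end{theorem}

\subsection{Necessity of the Corrections}

One family of covariance matrices shows that the upper bound on $\tau$, the factor $1+\rho$ and the term $t$ are each needed. Let $\ub=(3\eb_1+4\eb_2)/5$ and $\vb=(4\eb_1-3\eb_2)/5$. For $r\ge0$, let
\begin{align}\label{eq:example}
\Sigma=(2+r^2)I+\ub\ub^\top-(\vb-r\eb_3)(\vb-r\eb_3)^\top .
\end{align}
Its eigenvalues are $\lambda_1=3+r^2$, then $2+r^2$ with multiplicity $p-2$, and finally $1$. With $k=1$ we have $\Pi^*=\ub\ub^\top$, $S=\{1,2\}$, $\delta=1$, $m=9/25$ and $\rho=r$.

\begin{theorem}\label{thm:counter}
Fix any $C>0$. Take $p=n$, Gaussian data with covariance \eqref{eq:example}, and MCP with $\lambda=C\lambda_1\sqrt{\log p/n}$. Consider the cases
\begin{enumerate}
\item[(i)] $r=0$, $b=4$, and any fixed $\tau>1$;
\item[(ii)] $r=8C$, $b=4$, and $\tau=1/2$;
\item[(iii)] $r=0$, $b\lambda=m-\frac13\sqrt{\log n/n}$, and $\tau=1/2$.
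\end{enumerate}
In each case, for all large $n$, the hypotheses of the published statement hold and its conclusion fails with probability at least $n^{-1/4}$. In case (i) the failure probability tends to one.
\end{theorem}

Thus the threshold $\delta$ for $\tau$ cannot be raised. At confidence $1-n^{-2}$, the linear growth of $\lambda$ with $\rho$ and the margin of order $\sqrt{\log n/n}$ cannot be improved beyond constants. We do not claim that the remaining dependence on $s$ or on $\delta-\tau$ is optimal.

The three cases match three gaps in the proof in \cite{gu}. First, the optimality condition of $\hPi_O$ is applied there to all of $\cF^k$, although it is available only for matrices supported on $T$, and the rank is computed without the ridge term. Second, the bound on $\nabla\cL(\Pi^*)$ outside $T$ amounts to $|\hSigma_{ij}|\le\lambda$, while concentration gives only $|W_{ij}|\le\lambda$. Third, $\|W_T\|_2\le C\lambda_1\sqrt{s/n}$ need not hold with probability $1-n^{-2}$ when $s$ is bounded.

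\section{Conclusion}\label{sec:conclusion}

The oracle property announced in \cite{gu} fails as stated, and holds after three necessary adjustments. Its central message survives: a nonconvex penalty removes the need for the limited correlation condition. One explicit certificate gives equality with the oracle, the support and the rank together.

\begin{thebibliography}{99}\small
\bibitem{agterberg} J. Agterberg and J. Sulam. Entrywise recovery guarantees for sparse PCA via sparsistent algorithms. arXiv:2202.04061, 2022.
\bibitem{amini} A. A. Amini and M. J. Wainwright. High-dimensional analysis of semidefinite relaxations for sparse principal components. \emph{Ann. Statist.}, 37, 2009.
\bibitem{daspremont} A. d'Aspremont, L. El Ghaoui, M. I. Jordan, and G. R. G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Review}, 49, 2007.
\bibitem{gu} Q. Gu, Z. Wang, and H. Liu. Sparse PCA with oracle property. In \emph{NIPS}, 2014. arXiv:2312.16793.
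\bibitem{kato} T. Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1995.
\bibitem{koltchinskii} V. Koltchinskii and K. Lounici. Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 52, 2016.
\bibitem{lei} J. Lei and V. Q. Vu. Sparsistency and agnostic inference in sparse PCA. \emph{Ann. Statist.}, 43:299--322, 2015.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, first edition, 2018.
\bibitem{vu} V. Q. Vu, J. Cho, J. Lei, and K. Rohe. Fantope projection and selection: A near-optimal convex relaxation of sparse PCA. In \emph{NIPS}, 2013.
\bibitem{wainwright} M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory}, 55, 2009.
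\bibitem{wang} T. Wang, Q. Berthet, and R. J. Samworth. Statistical and computational trade-offs in estimation of sparse principal components. \emph{Ann. Statist.}, 44, 2016.
\bibitem{zhang} C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.}, 38, 2010.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}

We use two standard facts. The first is \emph{Ky Fan's principle}: for symmetric $N$, a projector onto the top $j$ eigenvectors maximizes $\la N,\Pi\ra$ over $\cF^j$. It holds because, in an eigenbasis of $N$, the diagonal entries of $\Pi$ lie in $[0,1]$ and sum to $j$.

The second is \emph{Bernstein's inequality} \cite[Sections 2.7--2.8]{vershynin}. For a fixed real matrix $H$, the singular value decomposition gives $\|\xb_1^\top H\xb_1\|_{\psi_1}\le K^2\lambda_1\|H\|_*$. Hence, for some $C_0=C_0(K)\ge1$,
\begin{align}\label{eq:bernstein}
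\PP\Big(|\la H,W\ra|>C_0\lambda_1\|H\|_*\sqrt{\xi/n}\Big)\le2e^{-\xi},\qquad 0<\xi\le n.
\end{align}

Our first lemma contains all the optimization in the proof.

\begin{lemma}\label{lem:certificate}
Let $\tau>\zeta_-$, and let $P=P_T$ be an orthogonal projector of rank $k$ with $|P_{ij}|\ge\nu$ on $T$. Suppose that a symmetric matrix $M$ satisfies:
\begin{enumerate}
\item[(A)] the range of $P$ is invariant under $M$, and the eigenvalues of $M$ on it exceed those on $\ker P$ by at least $\tau$;
\item[(B)] $M_T=\hSigma_T$, and $|\hSigma_{ij}-M_{ij}|\le\lambda$ outside $T$.
\end{enumerate}
Then $\hPi=\hPi_O=P$.
\end{lemma}

\begin{proof}
The function $p_\lambda(x)+\tau x^2/2$ is strictly convex by (b). It has derivative $\tau x$ for $|x|\ge\nu$ by (a), and subdifferential $[-\lambda,\lambda]$ at $0$ by (c). So by (B), the matrix $\tau P-M$ is a subgradient at $P$ of the penalized objective, and it agrees with $\nabla\cL(P)$ on $T$. By (A), $P$ projects onto the top $k$ eigenvectors of $M-\tau P$, so Ky Fan's principle gives
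\[
\la\tau P-M,\Pi-P\ra\ge0\qquad\text{for all }\Pi\in\cF^k.
\]
Feasible points of the oracle problem are supported on $T$. Hence $P$ solves both strictly convex problems in \eqref{eq:estimators}.
\end{proof}

From now on, $P$ is the projector onto the top $k$ eigenvectors of $\hSigma_T$, and
\[
w=\|W_T\|_2,\qquad \epsilon=2w/\delta.
\]
The second lemma is the usual first-order expansion of $P$; compare \cite[Lemmas 1 and 2]{koltchinskii}.

\begin{lemma}\label{lem:expansion}
For $\ab,\bb\in\RR^p$ there is a nonrandom matrix $H(\ab,\bb)$, of nuclear norm at most $\|\ab\|_2\|\bb\|_2/\delta$, such that the following holds whenever $w\le\delta/4$. The top $k$ eigenvalues of $\hSigma_T$ are at least $\lambda_k-w$, we have $P=P_T$, and
\[
\|P-\Pi^*\|_2\le\epsilon,\qquad
\big|\ab^\top(P-\Pi^*)\bb-\la H(\ab,\bb),W\ra\big|\le\epsilon^2\|\ab\|_2\|\bb\|_2.
\]
\end{lemma}

\begin{proof}
Since $J\Pi^*=\Pi^*J=\Pi^*$, the matrix $\Sigma_T$ agrees with $\Sigma$ on the range of $\Pi^*$, and its other eigenvalues are at most $\lambda_{k+1}$. Weyl's inequality gives the eigenvalue bound, and $P=P_T$ because $\lambda_k-w>0$.

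Let $c=(\lambda_k+\lambda_{k+1})/2$. For real $y$, put
\[
G=(\Sigma_T-(c+\mathrm{i}y)I)^{-1},\qquad \widehat G=(\hSigma_T-(c+\mathrm{i}y)I)^{-1},\qquad g=(\delta^2/4+y^2)^{-1/2}.
\]
By Weyl's inequality again, $\hSigma_T$ has exactly $k$ eigenvalues above $c$, and none at distance less than $\delta/4$ from $c$. So $\|G\|_2\le g$ and $\|\widehat G\|_2\le2g\le4/\delta$. Since $\int_\RR\re(x-\mathrm{i}y)^{-1}dy=\pi\,\mathrm{sign}(x)$ for real $x\neq0$,
\[
P-\Pi^*=\frac1{2\pi}\re\int_\RR(\widehat G-G)\,dy,\qquad
\widehat G-G=-GW_T\widehat G=-GW_TG+GW_TGW_T\widehat G .
\]
Now use $\frac1{2\pi}\int_\RR g^2dy=1/\delta$. The first expression for $\widehat G-G$ gives $\|P-\Pi^*\|_2\le2w/\delta$. In the second, the last term contributes at most $4w^2/\delta^2=\epsilon^2$ in norm. The linear term gives $H(\ab,\bb)=-\frac1{2\pi}\re\int_\RR(JG\ab)(JG\bb)^\top dy$, whose nuclear norm is at most $\|\ab\|_2\|\bb\|_2/\delta$.
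\end{proof}

It remains to check the certificate.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C=16C_0$. For $i\notin S$ and $1\le j\le p$, let
\[
\ab_i=J\Sigma\eb_i,\qquad H_{ij}=\eb_i\eb_j^\top+H(\ab_i,\eb_j).
\]
Then $\|\ab_i\|_2\le\rho\delta$ and $\|H_{ij}\|_*\le1+\rho$.

\emph{1. The good event.} Conditions (a)--(c) give $\lambda=q'_\lambda(0)-q'_\lambda(\nu)\le\zeta_-\nu$, and this is at most $\lambda_1$ because $\zeta_-<\delta$ and $\nu\le m\le1$. So \eqref{eq:hyp} forces $9\log p\le n$, and it also forces $4(s+t)\le n$. The unit sphere of $\RR^S$ has a $1/4$-net of at most $9^s$ points $\vb$, and $w\le2\max_{\vb}|\vb^\top W\vb|$ over this net \cite[Sections 4.2 and 4.4]{vershynin}. Apply \eqref{eq:bernstein} to each $\vb\vb^\top$ with $\xi=4(s+t)$, and to each $H_{ij}$ with $\xi=9\log p$. Outside an event of probability at most $2\cdot9^se^{-4(s+t)}+2p^{-7}\le e^{-2t}$, we get
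\begin{align}\label{eq:event}
w\le4C_0\lambda_1\sqrt{\frac{s+t}{n}},\qquad
\max_{i,j}|\la H_{ij},W\ra|\le3C_0(1+\rho)\lambda_1\sqrt{\frac{\log p}{n}}\le\frac\lambda2 .
\end{align}
We work on this event. By \eqref{eq:hyp} we have $w\le(\delta-\tau)(m-\nu)/4$, so \eqref{eq:m} gives
\begin{align}\label{eq:small}
w\le\frac{\delta-\tau}{4\sqrt s},\qquad \epsilon\le\frac{m-\nu}{2}\le\frac1{2\sqrt s}.
\end{align}
Thus Lemma~\ref{lem:expansion} applies, and $|P_{ij}|\ge m-\epsilon\ge\nu>0$ on $T$. Let $M$ be the matrix \eqref{eq:M}.

\emph{2. Condition (A).} Since $(I-J)P=0$, we have $MP=J\Sigma P+W_TP=\hSigma_TP$. So the range of $P$ is invariant under $M$, with eigenvalues at least $\lambda_k-w$. Let $\vb$ be a unit vector in $\ker P$. Then $\vb^\top M\vb\le\vb^\top\Sigma\vb+w$. Ky Fan's principle, applied first to $\Sigma$ with $P+\vb\vb^\top\in\cF^{k+1}$ and then to $\hSigma_T$ with $\Pi^*\in\cF^k$, gives
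\[
\vb^\top\Sigma\vb-\lambda_{k+1}\le\la\Sigma,\Pi^*-P\ra\le\la W_T,P-\Pi^*\ra\le sw\epsilon .
\]
By \eqref{eq:small}, the gap is at least $\delta-2w-sw\epsilon\ge\delta-\frac58(\delta-\tau)\ge\tau$.

\emph{3. Condition (B).} We have $M_T=\hSigma_T$ by construction. By symmetry it suffices to consider rows $i\notin S$. There $\ab_i^\top\Pi^*=\eb_i^\top\Pi^*\Sigma=0$, so
\[
\hSigma_{ij}-M_{ij}=W_{ij}+\ab_i^\top(P-\Pi^*)\eb_j .
\]
By Lemma~\ref{lem:expansion}, this differs from $\la H_{ij},W\ra$ by at most
\[
\rho\delta\epsilon^2=2\rho w\epsilon\le\frac{\rho w}{\sqrt s}\le4C_0\rho\lambda_1\sqrt{\frac{1+t}{n}}\le\frac\lambda2,
\]
where we used \eqref{eq:small}, \eqref{eq:event} and $1+t\le4\log p$. With \eqref{eq:event}, this gives $|\hSigma_{ij}-M_{ij}|\le\lambda$.

Lemma~\ref{lem:certificate} now yields $\hPi=\hPi_O=P$. This matrix has rank $k$, and its nonzero entries are exactly those in $T$.
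\end{proof}

\section{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
On the event \eqref{eq:event}, the matrix $\hPi-\Pi^*=P-\Pi^*$ has rank at most $2k$ and spectral norm at most $2w/\delta$. Its Frobenius norm is therefore at most $2\sqrt{2k}\,w/\delta$, and \eqref{eq:event} gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:counter}}

\begin{proof}
Put $\eta=\sqrt{\log n/n}$. Implied constants may depend on $C$ and $\tau$. The published hypotheses hold for large $n$: in (i) and (ii) we have $\zeta_-=1/4$ and $\nu\to0$, while in (iii) we have $\zeta_-\to0$ and $\sqrt n\,(m-\nu)\to\infty$.

By \eqref{eq:bernstein}, after discarding an event of probability $O(n^{-2})$, we have $W_{ij}=O(\eta)$ for $i,j\le3$. The matrix $\Sigma_T$ has eigenvalues $3+r^2$ on $\ub$ and $1+r^2$ on $\vb$. So $\hSigma_T$ has a simple top eigenvalue $\mu=3+r^2+O(\eta)$. Let $\hu$ be its unit eigenvector with $\ub^\top\hu\ge0$. The eigenvalue equation gives $(\mu-1-r^2)\vb^\top\hu=\vb^\top W\hu$. Hence $\hu=\ub+O(\eta)$, and then
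\begin{align}\label{eq:uhat}
\hu=\ub+\tfrac12(\vb^\top W\ub)\,\vb+O(\eta^2).
\end{align}
The ridge term is constant on the rank-one members of $\cF^1$. So the published conclusion would force $\hPi=P=\hu\hu^\top$, and it suffices to find a feasible point with a smaller penalized objective than $P$.

We also need a lower bound on fluctuations. Fix a nonzero $\zb\perp\ub$ in the span of $\eb_1,\eb_2,\eb_3$. Then $\zb^\top W\ub$ is an average of $n$ i.i.d.\ products of two independent centered Gaussians, each product having variance $\sigma_\zb^2=\lambda_1\zb^\top\Sigma\zb$. By the Berry--Esseen theorem, its standardized distribution function is within $O(n^{-1/2})$ of the normal one. Therefore
\begin{align}\label{eq:BE}
\PP\big(\zb^\top W\ub>\sigma_\zb\eta/2\big)=n^{-1/8+o(1)} .
\end{align}

\emph{Case (i).} Move from $P$ to $(1-\theta)P+\theta\eb_3\eb_3^\top$ with $\theta>0$ small. The penalty rises by at most $\lambda\theta$. The derivative of $\cL$ at $\theta=0$ is $\mu-\hSigma_{33}-\tau=1-\tau+O(\eta)$, which is less than $-\lambda$ for large $n$. So the objective decreases.

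\emph{Case (ii).} Replace $\hu$ by $\hu\cos\theta+\eb_3\sin\theta$ with $\theta>0$ small. Since MCP is $\lambda$-Lipschitz and $\|\hu\|_1\le\sqrt2$, the objective changes by at most
\[
2\theta\big(\sqrt2\,\lambda-\eb_3^\top\hSigma\hu\big)+O(\theta^2).
\]
Since $J\Sigma\eb_3=r\vb$, equation \eqref{eq:uhat} gives $\eb_3^\top\hSigma\hu=\zb^\top W\ub+O(\eta^2)$ with $\zb=\eb_3+r\vb/2$. We compute
\[
\zb^\top\Sigma\zb=2+\tfrac54r^2+\tfrac14r^4\ge\tfrac14\lambda_1r^2,
\]
so $\sigma_\zb\eta/2\ge\lambda_1r\eta/4=2\lambda$. On the event in \eqref{eq:BE}, the objective therefore decreases.

\emph{Case (iii).} By \eqref{eq:uhat}, $P_{11}=m+\frac{12}{25}\vb^\top W\ub+O(\eta^2)$. Take $\zb=-\vb$, so that $\sigma_\zb=\sqrt3$. On the event in \eqref{eq:BE}, for large $n$,
\[
0<P_{11}<m-0.4\,\eta<\nu<\min(P_{12},P_{22}).
\]
Rotate $\hu$ towards $\eb_2$ by a small angle $\theta>0$. Because $\hu$ is an eigenvector of $\hSigma_T$, this changes $\cL$ by $O(\theta^2)$. The penalties on $P_{12}$, $P_{21}$ and $P_{22}$ stay constant. The penalty on $P_{11}$ falls at first order in $\theta$, since $p'_\lambda>0$ on $(0,\nu)$. So the objective decreases here too.

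The failure probability is thus $1-O(n^{-2})$ in case (i), and at least $n^{-1/8+o(1)}-O(n^{-2})\ge n^{-1/4}$ in cases (ii) and (iii).
\end{proof}

\end{document}
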